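# Budget-based Random Sparse Kaczmarz for Corrupted, Noisy Linear Systems with Arbitrary Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for sparse recovery from corrupted measurements usually require a Gaussian, bounded or well-conditioned matrix. We show that no such assumption is needed when the positions of the corruptions are random. Let $A$ be any $m\times n$ matrix such that $k$ randomly chosen clean rows allow stable $\ell_1$ recovery with probability at least $1/2$. Let each measurement be handed to an adversary with probability $\beta<1/2$. If $m\gtrsim k^2\log(mn)/(1-2\beta)^2$, then the randomized sparse Kaczmarz method, with a budget on the total step along each row, converges linearly to the true sparse solution. This holds for both the exact and the inexact step, and the recovery is stable under noise. The budgets are computed in polynomial time without looking at the data. The quadratic overhead is optimal up to the logarithm: for $\beta\ge1-1/\sqrt2$, there are such matrices with order $k^2/(1-2\beta)^2$ rows for which no stable decoder exists.

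**Keywords.** Randomized sparse Kaczmarz method, Corrupted linear system, Null space property, Massart noise, Row scaling

## 1 Introduction

Kaczmarz-type methods handle one equation at a time. This makes them attractive in compressed sensing and imaging, and it also exposes them to bad data. Noise perturbs every equation a little, while corruption makes some equations completely wrong. Given $A\in\mathbb R^{m\times n}$ with nonzero rows $a_i$, we wish to recover $\hat x$ from
$$b=A\hat x+b^c+r,\tag{1.1}$$
where $b^c$ holds the corruptions and $r$ is the noise.

For clean data, Strohmer and Vershynin [25] proved linear convergence of the Kaczmarz method with random rows. The randomized sparse Kaczmarz method (RaSK) [19, 22] adds a soft shrinkage $S_\lambda$:
$$x^*_{j+1}=x^*_j-t_ja_i,\qquad x_{j+1}=S_\lambda(x^*_{j+1}).$$
It converges linearly to the minimizer of $f(x)=\lambda\|x\|_1+\frac12\|x\|^2$ subject to $Ax=b$.

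To cope with corruptions, Haddock, Needell, Rebrova and Swartworth [11] skip the rows whose residuals exceed a quantile. Steinerberger [24] extended their analysis to deterministic matrices, and recent work treats subsampled quantiles and streaming data [2, 4]. Zhang, Wang and Zhang [28] asked whether RaSK can be made to survive corruption and noise, and proposed Quantile-RaSK. Their guarantee requires all row subsets of a fixed proportion to be well conditioned. The admissible corruption rate decreases with $|\hat x|_{\min}/\lambda$, and the bound for the exact step contains a term proportional to the size of the corruptions.

Results for convex programs also depend on the type of matrix. For $s$-sparse vectors, $O(s\log n)$ Gaussian rows tolerate a constant fraction of corruptions [14, 18]. Bounded isotropic rows do nearly as well if the signs of $\hat x$ are random [18, 21]. The two results closest to ours concern corruptions with random positions and adversarial values. Chen and De [5] need $\tilde O(s^2\log n)$ Fourier measurements. Diakonikolas, Park and Tzamos [7] allow general row distributions, but they do not use sparsity and need $\tilde O(n^3)$ rows.

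This leaves the general form of the question in [28]. *If sparse recovery works on clean equations, for whatever reason, can it be made to work on corrupted ones?* For adversarial positions the answer is no, since $A\hat x$ may have few nonzero entries (Section 4.3). We therefore adopt the model of [5, 7], known as Massart noise. A set $B$ contains each row index independently with probability $\beta<1/2$, and $b^c$ is any vector supported on $B$. Even in this model a positive answer must use the real field. Over $\mathbb F_2$, it would give a polynomial-time algorithm for learning parity with noise.

We prove that the answer is yes for every real matrix. If $k$ random clean rows suffice, then about $k^2$ corrupted rows suffice (Theorems 3.1 and 3.2). The number of rows does not depend on any condition number, coherence or moment bound, and the system may be underdetermined. To our knowledge, this is the first efficient guarantee of this kind for sparse recovery. Theorem 4.1 shows that the exponent $2$ cannot be lowered, and that a polynomial overhead is unavoidable for every $\beta>0$. In contrast, the overhead is only logarithmic when the random row subsets have full column rank (Proposition 4.2).

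Several ingredients are borrowed. The iteration is dual coordinate ascent [23] for a weighted form of the LAD-Lasso [27], and its linear rate follows from the standard error bound argument [13, 20]. Rescaling rows against Massart noise is the idea of [7], which uses Forster's transform [9]. Our doubling rule resembles the reweighting in [6], and Lemma 3.4 starts from the symmetrization used in Talagrand's $\ell_1$ embedding theorem [26]. Row reweighting for sparse recovery without gross errors appears in [15]. The main difficulty is that ordinary leverage scores all equal one when the rows are linearly independent. We measure leverage against the $\ell_1$ norm instead, and connect it to clean recovery by a birthday argument.

Section 2 collects the tools. Section 3 presents the method and the main theorems. Section 4 discusses sharpness, and Section 5 concludes. The longer proofs are in the Appendix.

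## 2 Preliminaries

### 2.1 Convex analysis tools

The conjugate of $f$ is
$$f^*(z)=\tfrac12\|S_\lambda(z)\|^2=\min_{\|u\|_\infty\le\lambda}\tfrac12\|z-u\|^2 .$$
Its gradient $S_\lambda$ is 1-Lipschitz, and $z\in\partial f(S_\lambda(z))$.

**Lemma 2.1** ([13]). *Let $P$ be a polyhedron and $\Psi$ an affine map such that $P_0=\{z\in P:\Psi(z)=0\}$ is nonempty. There is a constant $c$ with $\operatorname{dist}(z,P_0)\le c\|\Psi(z)\|$ for all $z\in P$.*

**Lemma 2.2.** *Let $L\ge\max\{1,\log n\}$. There is an even, differentiable, convex function $\psi$ on $\mathbb R^n$ with*
$$\langle\nabla\psi(h)-\nabla\psi(h'),h-h'\rangle\ge\|h-h'\|_1^2,\qquad\|\nabla\psi(h)\|_\infty^2\le e^2L\langle\nabla\psi(h),h\rangle .$$

*Proof.* Put $\eta=1+1/L$ and $\psi(h)=\frac12e^2L\|h\|_\eta^2$. The function $\frac12\|\cdot\|_\eta^2$ is $(\eta-1)$-strongly convex for $\|\cdot\|_\eta$ [1], and $\|h\|_1\le e\|h\|_\eta$. This gives the first inequality. The second follows from $\|\nabla\psi(h)\|_\infty\le e^2L\|h\|_\eta$ and $\langle\nabla\psi(h),h\rangle=2\psi(h)$. ∎

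### 2.2 Probabilistic tools

**Lemma 2.3** ([3, 17]). *Let $g\in\mathbb R^m$ be standard Gaussian, and let $\chi_1,\dots,\chi_m$ be independent uniform signs.*

*(a) If $U\subset\mathbb R^m$ is bounded and the functions $\phi_i$ are 1-Lipschitz with $\phi_i(0)=0$, then*
$$\mathbb E\sup_{v\in U}\sum_i\chi_i\phi_i(v_i)\le\sqrt{\pi/2}\;\mathbb E\sup_{v\in U}\langle g,v\rangle .$$

*(b) If $X_1,\dots,X_m$ are centered $\theta$-Lipschitz functions of $g$, then $\mathbb E\max_i|X_i|\le\theta\sqrt{2\log(2m)}$.*

*(c) If $Z$ is a convex $\theta$-Lipschitz function of independent $[0,1]$-valued variables, then $\mathbb P(Z>\mathbb EZ+\theta\sqrt{2u})\le e^{-u}$ for $u>0$.*

### 2.3 The key condition

**Definition 2.1.** Let $S\subset\{1,\dots,n\}$, $0\le\rho<1$ and $\kappa>0$. A set $I$ of row indices is *good for $S$* if
$$\|h_S\|_1\le\rho\|h_{S^c}\|_1+\kappa\|A_Ih\|_1\qquad\text{for all }h\in\mathbb R^n.\tag{2.1}$$
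We call $S$ *$(k,\rho,\kappa)$-recoverable* if at least half of the $k$-element sets $I$ are good for $S$.

Inequality (2.1) is the usual robust null space property [10, Chapter 4]. Its restriction to $\ker A_I$ is the *stable null space property*. The latter holds for some $\rho<1$ exactly when $\ell_1$ minimization recovers every vector supported on $S$ from the rows in $I$. It implies (2.1) with $\kappa=\|A_I^\dagger\|_{1\to1}$, as one sees by applying it to $h-A_I^\dagger A_Ih$. So $\kappa$ only records conditioning, and it will not affect the number of rows we need.

### 2.4 Notations

We write $A_I$ for the submatrix with rows in $I$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\sigma_s(x)=\min_{|S|\le s}\|x_{S^c}\|_1$. For a failure probability $0<\delta\le1/2$, put
$$\gamma=1-2\beta,\quad\nu=1-\rho,\quad p=\frac km,\quad\tau=\frac{256k^2}m,\quad L=\log\frac{2mn}\delta .$$

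## 3 Budget-RaSK method

### 3.1 Proposed method

The method does not try to decide which rows are corrupted. It limits the total influence of each row, and it allows more influence to a row that the other rows can check.

For positive weights $w$, let $M=\operatorname{diag}(w)A$ and define
$$\|h\|_w^2=\|h\|_1^2+\tau\|Mh\|^2,\qquad\pi_i(w)=\max_{h\ne0}\frac{|(Mh)_i|}{\|h\|_w}.$$

---

**Algorithm: Budget-RaSK**

**Input:** $A$, $b$, and parameters $\lambda,\beta,k,\kappa$

1. Set $w_i=\min\{\kappa,1/\|a_i\|_\infty\}$ for all $i$.
2. While some $i$ has $w_i<\kappa$ and $\pi_i(w)\le1/2$, take the first such $i$ and set $w_i=\min\{2w_i,\kappa\}$.
3. Set the budgets $\omega_i=32\lambda pw_i/\gamma$. Set $y=0\in\mathbb R^m$ and $x_0=x_0^*=0$.
4. For $j=0,1,2,\dots$:
   - Sample $i$ uniformly from $\{1,\dots,m\}$.
   - Compute one of the following.
     - **Inexact step:** $t=(\langle a_i,x_j\rangle-b_i)/\|a_i\|^2$.
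     - **Exact step:** $t\in\arg\min_u f^*(x_j^*-ua_i)+ub_i$.
   - Let $t_j$ be the point of $[y_i-\omega_i,\,y_i+\omega_i]$ nearest to $t$, and replace $y_i$ by $y_i-t_j$.
   - Set $x_{j+1}^*=x_j^*-t_ja_i$ and $x_{j+1}=S_\lambda(x^*_{j+1})$.

---

An iteration costs the same as an iteration of RaSK. Lines 1–3 do not use $b$. From now on, $w$ and $M$ refer to the final weights.

**Lemma 3.1.** *Line 2 stops after at most $m\lceil\log_2\max\{1,\kappa\max_i\|a_i\|_\infty\}\rceil$ updates. The final weights satisfy $w_i\le\kappa$ and have the following properties.*

*(a) $\|Mh\|_\infty\le\|h\|_w$ for all $h$.*

*(b) If $w_i<\kappa$, there is $u_i\in\mathbb R^n$ with $(Mu_i)_i=1$ and $\|u_i\|_w\le2$.*

*Proof.* Initially $|(Mh)_i|\le\|h\|_1$, so all $\pi_i\le1$. An update of $w_i$ cannot decrease $\|\cdot\|_w$. Hence it at most doubles $\pi_i$ and increases no other $\pi_l$. This proves (a). Part (b) is the stopping rule. The bound on the number of updates follows by counting doublings. ∎

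### 3.2 Budget-RaSK method for corrupted linear system

We first identify the limit of the iteration.

**Lemma 3.2.** *For any $b$, let $x^\sharp$ be the minimizer of*
$$F(x)=f(x)+\sum_i\omega_i|\langle a_i,x\rangle-b_i| .$$
*There are $C_0\ge0$ and $\mu\in(0,1]$, depending on $A,b,\lambda,\omega$, such that for both types of step*
$$\mathbb E\|x_j-x^\sharp\|^2\le C_0\Big(1-\frac\mu{2m}\Big)^j.\tag{3.1}$$
*The expectation is over the rows sampled by the algorithm.*

Now we give the first main result.

**Theorem 3.1** (Corrupted case). *Let $A\in\mathbb R^{m\times n}$ be any matrix with nonzero rows, let $\beta<1/2$, and assume*
$$m\ge C\,\frac{k^2L}{\gamma^2\nu^2},\tag{3.2}$$
*where $C$ is an absolute constant ($C=10^9$ will do). With probability at least $1-\delta$ over $B$, the following holds simultaneously for all $(k,\rho,\kappa)$-recoverable $S$, all $\hat x$ supported on $S$, and all $b^c$ supported on $B$.*

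*If $b=A\hat x+b^c$ and $\lambda\ge8\|\hat x\|_\infty/\nu$, then Budget-RaSK with either step satisfies*
$$\mathbb E\|x_j-\hat x\|^2\le C_0\Big(1-\frac\mu{2m}\Big)^j .$$

In particular, $\hat x$ and $b^c$ may be chosen after seeing $A$ and $B$.

**Corollary 3.1.** *Let the rows be independent samples from any distribution on $\mathbb R^n\setminus\{0\}$. Suppose that, with probability at least $3/4$, $k$ samples have the stable null space property with constant $\rho$ for all $|S|\le s$. Assume (3.2) and take $\kappa\ge\max_I\|A_I^\dagger\|_{1\to1}$. Then, with probability at least $1-2\delta$, the conclusion of Theorem 3.1 holds for all $s$-sparse $\hat x$.*

*Proof.* The proportion of $k$-subsets with this property is a U-statistic with mean at least $3/4$. By Hoeffding's inequality [12], it is below $1/2$ with probability at most $e^{-\lfloor m/k\rfloor/8}\le\delta$. Apply Theorem 3.1 conditionally on $A$. ∎

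**Remark 3.1.** Recoverability is preserved when $k$ or $\kappa$ increases. One may therefore use the largest $k$ allowed by (3.2), without knowing the sparsity. For rational $A$, Cramer's rule gives an upper bound on $\max_I\|A_I^\dagger\|_{1\to1}$ whose logarithm is polynomial in the input size.

### 3.3 Budget-RaSK method for corrupted, noisy linear system

The second main result allows noise and vectors that are only approximately sparse.

**Theorem 3.2** (Corrupted, noisy case). *Under the assumptions of Theorem 3.1, the following holds with probability at least $1-\delta$ over $B$, simultaneously for all $(k,\rho,\kappa)$-recoverable $S$, all $\hat x\in\mathbb R^n$, all $r$, and all $b^c$ supported on $B$.*

*If $b$ is given by (1.1) and $\lambda\ge8\|\hat x\|_\infty/\nu$, then Budget-RaSK with either step converges as in (3.1), and*
$$\|x^\sharp-\hat x\|_1\le\frac8\nu\|\hat x_{S^c}\|_1+\frac{256\,\kappa}{\gamma\nu}\cdot\frac km\|r\|_1 .\tag{3.3}$$

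**Remark 3.2.** Without corruptions, (2.1) gives an error of order $(\|\hat x_{S^c}\|_1+\kappa\|r_I\|_1)/\nu$ for $\ell_1$ minimization on a good set $I$. A random $I$ has $\mathbb E\|r_I\|_1=(k/m)\|r\|_1$. So (3.3) is the uncorrupted bound, up to a constant and the factor $1/\gamma$.

**Remark 3.3.** The number $\pi_i(w)^{-2}=\min\{\|h\|_w^2:(Mh)_i=1\}$ is the value of a convex quadratic program. For rational data, both the weights and $x^\sharp$ can therefore be computed in polynomial time [16], with $\kappa$ entering only through its bit length. The proof of (3.3) also applies, with no condition on $\|\hat x\|_\infty$, to every solution of the linear program
$$\min_x\ \|x\|_1+\frac{32p}\gamma\sum_iw_i|\langle a_i,x\rangle-b_i| .\tag{3.4}$$

### 3.4 The convergence proof of Budget-RaSK method

The proof uses the two parts of Lemma 3.1 separately. Part (b) says that the weights are large enough to retain the null space property. When $k^2\ll m$, the vectors $u_i$ belonging to $k$ random rows hardly interfere with one another, so they can correct those measurements all at once.

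**Lemma 3.3.** *If $S$ is $(k,\rho,\kappa)$-recoverable, then*
$$\|h_S\|_1\le\rho\|h_{S^c}\|_1+8p\|Mh\|_1\qquad\text{for all }h.\tag{3.5}$$

Part (a) says that the weights are small enough for $B$ to carry little more than a fraction $\beta$ of $\|Mh\|_1$.

**Lemma 3.4.** *Let $\varepsilon=k\sqrt{L/m}$. With probability at least $1-\delta$, every $h$ satisfies*
$$p\sum_{i\in B}|(Mh)_i|\le\beta p\|Mh\|_1+60\varepsilon\big(\|h\|_1+p\|Mh\|_1\big).\tag{3.6}$$

The theorems follow by inserting (3.5) and (3.6) into $F(x^\sharp)\le F(\hat x)$. The details are in the Appendix.

## 4 Sharpness and comparisons

### 4.1 The effect of parameter $\beta$

Fix $A$, $s$ and $\beta$. A decoder $\mathcal D$ may be randomized and computationally unbounded. We call it *$K$-stable* if
$$\mathbb P\big(\|\mathcal D(b)-\hat x\|_1\le K\sigma_s(\hat x)\big)\ge2/3$$
for every fixed $\hat x$ and every randomized rule that, given $B$, produces a vector $b$ equal to $A\hat x$ outside $B$. If all sets of size at most $s$ are $(k,\frac12,\kappa)$-recoverable and (3.2) holds with $\delta=1/3$, then (3.4) is a 16-stable decoder.

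**Theorem 4.1.** *Let $0<\beta<1/2$, and let $d$ be the least integer with $(1-\beta)^d\le1/2$. There are $c_d,C_d>0$, depending only on $d$, with the following property. Whenever $s,K\ge1$, $n\ge k^2$ and $k\ge C_ds\log(2n)$, there is a matrix $A\in\mathbb R^{m\times n}$ with*
$$m\ge c_d\,k^{d/(d-1)}/\gamma^2$$
*such that*

*(a) for some $\kappa$, every set of size at most $s$ is $(k,\frac12,\kappa)$-recoverable;*

*(b) no decoder is $K$-stable.*

For $\beta\ge1-1/\sqrt2$ we have $d=2$. In that range, the dependence of Theorem 3.2 on both $k$ and $\gamma$ is optimal among all decoders, up to the factor $L$.

### 4.2 The effect of sparsity

The polynomial overhead disappears when the clean subsystems determine $\hat x$ without the help of sparsity.

**Proposition 4.2.** *Suppose that at least half of the $k'$-element sets $I$ have $\operatorname{rank}A_I=n$, and that $m\ge Ck'L/\gamma^2$. Put $k=\lfloor\gamma\sqrt{m/(CL)}\rfloor$. For large enough $\kappa$, the conclusion of Theorem 3.1 holds with $S=\{1,\dots,n\}$ and $\rho=0$. For rational $A$, the bit length of $\kappa$ can be taken polynomial in the input size.*

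For example, let the rows be i.i.d. with $\mathbb P(\langle a,h\rangle\ne0)\ge\alpha$ for all $h\ne0$. Full rank is reached after at most $n/\alpha$ rows on average. Taking $k'=\lceil4n/\alpha\rceil$ and arguing as in Corollary 3.1, we find that $O(nL/(\alpha\gamma^2))$ rows suffice. The bound in [7] is $\tilde O(n^3/(\alpha\gamma^2))$. In this full-rank case our argument is close to a combination of [9] and [26].

### 4.3 Comparing different Kaczmarz variants

Let the rows be sampled independently from a Walsh–Hadamard matrix. Let $\hat x$ be the indicator of a subgroup with $s$ elements, so that each $\langle a_i,\hat x\rangle$ is nonzero with probability $1/s$. As noted in [5], an adversary who chooses the positions can erase this signal with about $m/s$ corruptions.

Quantile-RaSK with parameter $q$ fails here even for random positions. If $1/s<1-q-\beta$, then the $q$-quantile of the numbers $|b_i|$ is zero with probability tending to one as $m\to\infty$. Only rows with $b_i=0$ are accepted, and both types of step leave the iterate at zero forever.

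On the other hand, Corollary 3.1 applies with $k=O(s\log^4n)$ [10, Chapters 6 and 12]. So Budget-RaSK recovers every $s$-sparse vector from $s^2\operatorname{polylog}n$ rows. Up to logarithms, this is the sample size obtained for Fourier measurements in [5].

The method does not pay the quadratic overhead on every matrix, because recoverability is used only through (3.5). For independent $\pm1$ entries and $m\gtrsim s\log n$, inequality (3.5) holds with high probability for all $|S|\le s$, with $\rho=1/2$, $k=O(\sqrt s)$ and $A$ in place of $M$ [8]. If $\kappa\ge1$, then all $w_i\ge1$. Hence $O(sL/\gamma^2)$ rows suffice.

## 5 Conclusion

We have shown that any matrix that allows stable sparse recovery from $k$ random rows also allows it from about $k^2$ rows with randomly placed corruptions, at any rate below one half. A sparse Kaczmarz method with row budgets achieves this, and no stable decoder has a better exponent in general.

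Some points are not settled here. The lower bound concerns stable recovery rather than recovery of exactly sparse vectors, and it matches the upper bound only for $\beta\ge1-1/\sqrt2$. The rate $\mu$ is a Hoffman constant that we have not estimated, so the polynomial-time claim rests on Remark 3.3. We have not optimized the constants or tested the method numerically.

## Appendix

### Proof of Lemma 3.2

First we pass to the dual problem. Let $Y=\prod_i[-\omega_i,\omega_i]$ and $\Phi(y)=f^*(A^Ty)-\langle b,y\rangle$. The algorithm maintains $y\in Y$ and $x_j^*=A^Ty$.

Let $y^\sharp$ minimize $\Phi$ on $Y$, and put $\bar x=S_\lambda(A^Ty^\sharp)$. Since $\nabla\Phi(y^\sharp)=A\bar x-b$, optimality says that $-y_i^\sharp$ is a subgradient of $\omega_i|\cdot|$ at $\langle a_i,\bar x\rangle-b_i$. Also $A^Ty^\sharp\in\partial f(\bar x)$. Hence $0\in\partial F(\bar x)$, and $\bar x=x^\sharp$. Write $\Delta(y)=\Phi(y)-\Phi(y^\sharp)$.

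Second, we prove an error bound. On $P=Y\times[-\lambda,\lambda]^n$, let $\Gamma(y,u)=\frac12\|A^Ty-u\|^2-\langle b,y\rangle$. Then $\Phi(y)=\min_u\Gamma(y,u)$, with the minimum attained when $A^Ty-u=S_\lambda(A^Ty)$. Expanding $\Gamma$ at its minimizer $(y^\sharp,A^Ty^\sharp-x^\sharp)$ gives
$$\Gamma(y,u)-\Phi(y^\sharp)=\tfrac12\|A^Ty-u-x^\sharp\|^2+\ell(y,u),$$
where $\ell$ is affine and nonnegative on $P$. In particular,
$$\|S_\lambda(A^Ty)-x^\sharp\|^2\le2\Delta(y).\tag{A.1}$$

The minimizers of $\Gamma$ are the points of $P$ with $A^Ty-u=x^\sharp$ and $\ell=0$. Let $\|y\|_A^2=\sum_i\|a_i\|^2y_i^2$. Since $\ell$ is bounded on $P$, Lemma 2.1 gives $\mu\in(0,1]$ such that each $y\in Y$ has a minimizer $\bar y$ of $\Phi$ on $Y$ with $\mu\|y-\bar y\|_A^2\le\Delta(y)$.

Finally, consider one step from $y$ to $y^+$ along row $i$. For every $z\in Y$,
$$\Phi(y^+)-\Phi(y)\le\partial_i\Phi(y)(z_i-y_i)+\tfrac12\|a_i\|^2(z_i-y_i)^2 .$$
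Indeed, the right side majorizes the change of $\Phi$ along coordinate $i$. The clipped inexact step minimizes this majorant over $[-\omega_i,\omega_i]$, and the clipped exact step minimizes $\Phi$ itself there.

Take $z=y+\mu(\bar y-y)$, average over $i$, and use convexity:
$$\mathbb E\Delta(y^+)-\Delta(y)\le\frac1m\Big(-\mu\Delta(y)+\frac{\mu^2}2\|\bar y-y\|_A^2\Big)\le-\frac\mu{2m}\Delta(y).$$
With (A.1), this proves (3.1) for $C_0=2\Delta(0)$. ∎

### Proof of Lemma 3.3

Fix $h$ and put $v=Mh$. Let $T=\{l:w_l<\kappa\}$. For $l\in T$ take $u_l$ from Lemma 3.1(b), and put $u_l=0$ otherwise. Then
$$\|u_l\|_1\le2,\qquad\|Mu_l\|^2\le\frac4\tau=\frac m{64k^2}.$$

First we choose the rows. Let $I$ be a uniformly random $k$-subset. For $l\in I$, let $z_l\in\mathbb R^I$ be the restriction of $Mu_l$ to $I$, with its $l$-th entry replaced by zero. Let $E$ be the $I\times I$ matrix with columns $z_l$. Given $l\in I$, any other index lies in $I$ with probability at most $p$. Therefore
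$$\mathbb E\big(\|z_l\|^2\mid l\in I\big)\le\frac1{64k},\qquad\mathbb E\|E\|_F^2\le\frac1{64}.$$
Put $X=\sum_{l\in I}|v_l|\,(1+2\sqrt k\|z_l\|)$. The first bound gives $\mathbb EX\le\frac54p\|v\|_1$. By Markov's inequality, the two conditions
$$\|E\|_F\le\tfrac12,\qquad X\le4p\|v\|_1$$
fail with probabilities at most $1/16$ and $5/16$. Their sum is less than $1/2$, so some set $I$ that is good for $S$ satisfies both conditions. Fix this $I$.

Second, we correct $h$ on these rows. Let $c=(\mathrm{Id}+E)^{-1}v_I$. We have $c=v_I-(\mathrm{Id}+E)^{-1}Ev_I$ and $\|(\mathrm{Id}+E)^{-1}\|\le2$. Hence
$$\|c\|_1\le\|v_I\|_1+2\sqrt k\,\|Ev_I\|\le X\le4p\|v\|_1 .$$
Set $h'=h-\sum_{l\in I}c_lu_l$. For $i\in I$,
$$(Mh')_i=v_i-(Ec)_i-c_i\mathbf 1_{i\in T}=c_i\mathbf 1_{i\notin T}.$$
Since $w_i=\kappa$ outside $T$, it follows that
$$\kappa\|A_Ih'\|_1=\sum_{i\in I\setminus T}|c_i|,\qquad\|h-h'\|_1\le2\sum_{i\in I\cap T}|c_i| .$$
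Applying (2.1) to $h'$, we obtain
$$\|h_S\|_1-\rho\|h_{S^c}\|_1\le\kappa\|A_Ih'\|_1+\|h-h'\|_1\le2\|c\|_1\le8p\|v\|_1 .\qquad∎$$

### Proof of Lemma 3.4

Let $\mathcal K=\{h:\|h\|_1+p\|Mh\|_1\le1\}$ and $\zeta_i=\mathbf 1_{i\in B}$. By homogeneity it suffices to show that
$$Z=\sup_{h\in\mathcal K}\,p\sum_i(\zeta_i-\beta)|(Mh)_i|$$
is at most $60\varepsilon$ with probability at least $1-\delta$. The proof has three steps.

*Step 1: symmetrization.* Let $\zeta'$ be an independent copy of $\zeta$. The maps $u\mapsto(\zeta_i-\zeta_i')|u|$ are 1-Lipschitz, so Lemma 2.3(a) gives
$$\mathbb EZ\le\mathbb E\sup_{h\in\mathcal K}p\sum_i\chi_i(\zeta_i-\zeta_i')|(Mh)_i|\le\sqrt{\pi/2}\;\mathbb E\sup_{h\in\mathcal K}p\langle M^Tg,h\rangle .\tag{A.2}$$

*Step 2: splitting $M^Tg$.* Take $\psi$ from Lemma 2.2, and let $h(g)$ minimize the strongly convex function
$$h\mapsto\psi(h)+\tfrac\tau2\|Mh\|^2-\langle g,Mh\rangle .$$
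With $\varphi(g)=\tau Mh(g)$ and $\xi(g)=\nabla\psi(h(g))$, the optimality condition reads
$$M^Tg=M^T\varphi(g)+\xi(g).\tag{A.3}$$
Thus the last supremum in (A.2) is at most $\|\varphi(g)\|_\infty+p\|\xi(g)\|_\infty$.

Let $u=h(g)-h(g')$. Subtracting two copies of (A.3) and pairing with $u$ gives
$$\|u\|_w^2\le\langle g-g',Mu\rangle .\tag{A.4}$$
Since $\|Mu\|\le\|u\|_w/\sqrt\tau$, we get $\|u\|_w\le\|g-g'\|/\sqrt\tau$. By Lemma 3.1(a), each $\varphi_i$ is therefore $\sqrt\tau$-Lipschitz. It is also odd, because $\psi$ is even. Lemma 2.3(b) yields
$$\mathbb E\|\varphi(g)\|_\infty\le\sqrt{2\tau L}=16\sqrt2\,\varepsilon .$$

Next, let $g'$ be $g$ with its $i$-th entry set to zero. Now (A.4) and Lemma 3.1(a) give
$$\|u\|_w^2\le g_i(Mu)_i\le|g_i|\,\|u\|_w,$$
so $g_i(Mu)_i\le g_i^2$. Since $g'$ is independent of $g_i$, we get $\mathbb E\,g_i(Mh(g))_i\le1$. By (A.3), $\langle\xi(g),h(g)\rangle\le\langle g,Mh(g)\rangle$. Lemma 2.2 then gives
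$$\mathbb E\|\xi(g)\|_\infty^2\le e^2L\,\mathbb E\langle g,Mh(g)\rangle\le e^2Lm .$$
Hence $p\,\mathbb E\|\xi(g)\|_\infty\le e\varepsilon$, and
$$\mathbb EZ\le\sqrt{\pi/2}\,(16\sqrt2+e)\varepsilon\le32\varepsilon .$$

*Step 3: concentration.* Let $h\in\mathcal K$ and $\theta=p\|Mh\|$. By Lemma 3.1(a),
$$\theta^2\le p\|Mh\|_1\cdot p\|Mh\|_\infty\le p\big(\|h\|_1+\sqrt\tau\|Mh\|\big)\le p+\sqrt\tau\,\theta .$$
So $\theta\le\sqrt p+\sqrt\tau\le17k/\sqrt m$. Thus $Z$ is a convex function of $\zeta$ with Lipschitz constant at most $17k/\sqrt m$. By Lemma 2.3(c),
$$Z\le(32+17\sqrt2)\varepsilon\le60\varepsilon$$
except with probability $e^{-L}\le\delta$. ∎

### Proof of Theorems 3.1 and 3.2

With $C=10^9$, condition (3.2) gives $60\varepsilon\le\gamma\nu/512$. We work on the event (3.6), which does not involve $S$, $\hat x$, $b^c$, $r$ or $\lambda$. Put
$$h=x^\sharp-\hat x,\qquad v=Mh,\qquad H=\|h\|_1,\qquad V=p\|v\|_1 .$$

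First we bound the change in the data term. The quantity
$$w_i\big(|\langle a_i,x^\sharp\rangle-b_i|-|\langle a_i,\hat x\rangle-b_i|\big)$$
is at least $|v_i|-2\kappa|r_i|$ for $i\notin B$, and at least $-|v_i|$ for $i\in B$. Sum over $i$, multiply by $32p/\gamma$, and use (3.6). This gives
$$\frac1\lambda\sum_i\omega_i\big(|\langle a_i,x^\sharp\rangle-b_i|-|\langle a_i,\hat x\rangle-b_i|\big)\ge32V-\frac\nu8(H+V)-\frac{64p\kappa}\gamma\|r\|_1 .\tag{A.5}$$

Second, we bound the change in $f$. Rearranging (3.5) gives
$$\|h_{S^c}\|_1-\|h_S\|_1\ge\frac{\nu H-16V}{1+\rho}\ge\frac\nu2H-16V .$$
We also have
$$\|x^\sharp\|_1-\|\hat x\|_1\ge\|h_{S^c}\|_1-\|h_S\|_1-2\|\hat x_{S^c}\|_1,$$
$$\tfrac12\|x^\sharp\|^2-\tfrac12\|\hat x\|^2\ge-\|\hat x\|_\infty H\ge-\lambda\nu H/8 .$$
Therefore
$$\frac{f(x^\sharp)-f(\hat x)}\lambda\ge\frac{3\nu}8H-16V-2\|\hat x_{S^c}\|_1 .\tag{A.6}$$

Finally, add (A.5) and (A.6) and use $F(x^\sharp)\le F(\hat x)$. The total coefficient of $V$ is positive, so
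$$0\ge\frac\nu4H-2\|\hat x_{S^c}\|_1-\frac{64p\kappa}\gamma\|r\|_1 .$$
This is (3.3). For the linear program (3.4), one omits the quadratic term.

If $r=0$ and $\hat x_{S^c}=0$, then $x^\sharp=\hat x$. Lemma 3.2 completes the proof of both theorems. ∎

### Proof of Theorem 4.1

The construction splits one coordinate among $d$ measurements, as in additive secret sharing.

*Step 1: the matrix.* Put
$$N=\Big\lfloor\Big(\frac k{8d}\Big)^{d/(d-1)}\Big\rfloor,\qquad t=\max\Big\{1,\Big\lfloor\frac1{12\gamma^2}\Big\rfloor\Big\},\qquad m=2dNt .$$
For $C_d$ large enough, $N\ge k$ and $m\ge c_dk^{d/(d-1)}/\gamma^2$.

Number the coordinates $0,\dots,n-1$. Choose $G\in\mathbb R^{k_0\times(n-1)}$ of rank $k_0\le k/8$, acting on coordinates $1,\dots,n-1$, with the stable null space property for $\rho=1/2$ and all $|S|\le s$. A Gaussian matrix has this property with positive probability [10, Chapter 9]. Reorder its columns so that the last $k_0$ are linearly independent.

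Since $n\ge k^2$, we can give $(d-1)N$ of the other columns of $G$ the labels $(j,l)$, with $1\le j\le N$ and $2\le l\le d$. For a large number $R$, define
$$\alpha_{j,l}=Re_{j,l}\quad(l\ge2),\qquad\alpha_{j,1}=e_0-R\sum_{l\ge2}e_{j,l}.$$
Thus $\sum_l\alpha_{j,l}=e_0$ for each $j$.

Half of the rows of $A$ consist of $t$ copies of each $\alpha_{j,l}$. We call the copies of one vector a *group*, and the $d$ groups with the same $j$ a *block*. The other $m/2$ rows are $(0,c_i^TG)$, where any $k_0$ of the vectors $c_i\in\mathbb R^{k_0}$ are linearly independent.

*Step 2: proof of (a).* Suppose that $I$ meets all groups of some block and contains at least $k_0$ rows of the second kind. Every $h\in\ker A_I$ then has $h_0=0$, and its other coordinates lie in $\ker G$. So $I$ is good for all $|S|\le s$ once $\kappa$ is large enough.

To estimate the probability of this event, draw a Poisson number of uniform rows, with mean $k/2$, with replacement. The groups are hit independently, each with probability $1-e^{-k/(4dN)}\ge k/(8dN)$. The probability that no block has all its groups hit is at most
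$$\exp\big(-N(k/(8dN))^d\big)\le e^{-1}.$$
The number of distinct rows of the second kind is binomial with mean between $k/5$ and $k/4$. By Chebyshev's inequality, except with probability $O(1/k)$, this number is at least $k/8$ and at most $k$ rows are drawn in total.

Completing the drawn set at random produces a uniform $k$-subset. Since $1-e^{-1}-O(1/k)\ge1/2$ for $C_d$ large, (a) follows.

*Step 3: a coupling in one block.* We construct two random subsets of a block whose union always contains a whole group. Each subset, taken alone, contains every row independently with probability $\beta$.

Let $U$ be the largest number of rows that such a subset has in one group. Let $\mathsf F$ be the distribution function of $\mathrm{Bin}(t,\beta)$, so that $\mathbb P(U\le a)=\mathsf F(a)^d$. We claim that
$$\mathsf F(a)^d+\mathsf F(t-1-a)^d\le1\qquad(a=0,\dots,t-1).\tag{A.7}$$

For $t=1$, this is the definition of $d$. If $t\ge2$, then $\gamma^2\le1/24$, $t\gamma^2\le1/12$ and $d=2$. By symmetry we may assume $a\le(t-1)/2$. Then
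$$u:=1-\mathsf F(t-1-a)=\mathbb P\big(\mathrm{Bin}(t,1-\beta)\le a\big)\le\tfrac12 .$$
The Cauchy–Schwarz inequality, applied to the likelihood ratio of the two binomial laws, gives
$$\mathsf F(a)^2\le u\Big(\frac{\beta^2}{1-\beta}+\frac{(1-\beta)^2}\beta\Big)^t=u\Big(1+\frac{4\gamma^2}{1-\gamma^2}\Big)^t\le\frac32u\le1-(1-u)^2 .$$
This proves (A.7).

By (A.7), $U$ stochastically dominates $t-U$. Hence there are copies $U,U'$ with $U+U'\ge t$. Choose a group uniformly and order its rows at random. Put its first $U$ rows in the first subset and its last $U'$ rows in the second. These rows cover the group.

Complete each subset according to its conditional law, given that this group is its fullest one, with ties broken at random, and given its trace on the group. By symmetry, both subsets have the required law.

*Step 4: proof of (b).* Use Step 3 independently in every block, and sample the rows of the second kind independently. This gives sets $B,B'$, each with the law of the corrupted set, whose union contains some group $l_j$ of every block $j$.

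Let $Q=4N$. For $\theta\in\{0,1\}$ and an array $z=(z_{j,l})_{j\le N,\,l\ge2}$ with entries in $\{1,\dots,Q+1\}$, define $x(\theta,z)$ as follows. Its coordinate $0$ is $\theta$, and its coordinate $(j,l)$ is $z_{j,l}/R$. Its last $k_0$ coordinates are chosen so that coordinates $1,\dots,n-1$ form a vector in $\ker G$. All remaining coordinates vanish. Fix $R$ so large that $K\sigma_s(x(\theta,z))<1/2$ for all these finitely many vectors.

Take $z$ uniform with entries in $\{1,\dots,Q\}$, independently of the coupling. Obtain $z'$ by adding $1$ to $z_{j,l_j}$ for each $j$ with $l_j\ge2$. Put $x=x(0,z)$ and $x'=x(1,z')$. Then $Ax$ and $Ax'$ differ only on the groups $l_j$, which lie in $B\cup B'$. Define
$$b_i=\langle a_i,x\rangle\quad(i\notin B),\qquad b_i=\langle a_i,x'\rangle\quad(i\in B).$$
This vector equals $Ax$ outside $B$, and it equals $Ax'$ outside $B'$.

Suppose that $\mathcal D$ is $K$-stable. Since $z$ is independent of $B$, the conditional law of $b$ given $(z,B)$ is an admissible rule for $x$. Hence $\mathbb P(\mathcal D(b)_0<1/2)\ge2/3$.

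The law of $(z',B')$ is within total variation distance $N/Q=1/4$ of the law of the independent pair $(z,B')$. Use the conditional law of $b$ given $(z',B')$ as a rule for $x'$, making no corruptions where that law is undefined. This gives $\mathbb P(\mathcal D(b)_0>1/2)\ge2/3-1/4$.

The two events are disjoint, and their probabilities sum to more than one. This contradiction proves (b). ∎

### Proof of Proposition 4.2

The chosen $k$ is at least $1$ and satisfies (3.2) with $\nu=1$. Moreover $k^2\ge k'/4$, so $64k'/m\le\tau\le1$. It suffices to prove (3.5) for $S=\{1,\dots,n\}$.

Let $\sigma$ be the smallest nonzero singular value among all row submatrices of $A$. Put
$$\Lambda=\max\Big\{2,\ \frac{4\|A\|}{\sigma\sqrt\tau},\ \frac{m\sqrt n}\sigma\Big\}$$
and take $\kappa\ge\Lambda^{m+1}$. For rational $A$, the number $\log\Lambda$ is polynomially bounded in the input size.

One of the $m+1$ intervals $(\Lambda^j,\Lambda^{j+1}]$, $0\le j\le m$, contains no weight. Call it $(\theta,\Lambda\theta]$, and let
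$$T=\{i:w_i\le\theta\},\qquad\mathcal V=\ker A_{T^c},\qquad D=\dim\mathcal V .$$

For $i\in T$ we have $w_i<\kappa$, so Lemma 3.1(b) gives $u_i$ with $(Mu_i)_i=1$ and $\|Mu_i\|\le2/\sqrt\tau$. Let $u_i'$ be its orthogonal projection onto $\mathcal V$. Then
$$\|u_i-u_i'\|\le\frac{\|A_{T^c}u_i\|}\sigma\le\frac2{\sigma\sqrt\tau\,\Lambda\theta},\qquad\|M_T(u_i-u_i')\|\le\frac12 .$$
So $M_Tu_i'$ has $i$-th entry at least $1/2$ and norm at most $5/(2\sqrt\tau)$. It follows that every diagonal entry of the orthogonal projector onto $M_T\mathcal V$ is at least $\tau/25$. Taking the trace gives $|T|\le25D/\tau$.

Every set $I$ with $\operatorname{rank}A_I=n$ contains at least $D$ rows of $T$. Averaging over all $k'$-subsets gives
$$\frac D2\le\frac{k'|T|}m\le\frac{25}{64}D .$$
Hence $D=0$, and then $T$ is empty. All weights therefore exceed $\Lambda$, and
$$\|h\|_1\le\frac{\sqrt n}\sigma\|Ah\|\le\frac{\sqrt n}{\sigma\Lambda}\|Mh\|_1\le8p\|Mh\|_1 .$$
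This is (3.5), and the proof is complete. ∎
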